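# Sinkhorn GANs meet VAEs: An Exact Variational Identity for the Sinkhorn Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The objective of an entropic Generative Adversarial Network (GAN) is a variational bound on sample log-likelihoods, like that of a Variational AutoEncoder (VAE). This objective is biased, and in practice it is often replaced by the Sinkhorn loss, a difference of entropic transport costs with no comparable interpretation. We prove that the Sinkhorn loss is exactly the sum of two VAE objectives, each written as a KL divergence. In one the generator explains the noise-perturbed data, and in the other the roles are exchanged. The identity holds for every shift-invariant loss of negative type, including the Euclidean and quadratic losses. It implies that the Sinkhorn loss bounds the symmetrized KL divergence between the smoothed distributions, in every dimension and, in expectation, for every mini-batch size. For the quadratic loss, it also bounds the squared Gaussian-smoothed Wasserstein distance. We show that the class of losses cannot be enlarged, and that for the quadratic loss the constants and the noise level of the KL bound are optimal.

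## 1. Introduction

Entropy-regularized optimal transport is a standard tool for fitting generative models. Let $\mu$ be the data distribution, $\nu$ the distribution of the generated variable $G(X)$, and $W(\mu,\nu)$ the transport cost with loss $\ell$ and regularization $\lambda$. Balaji et al. (2019) showed that minimizing $W$ maximizes a variational lower bound on the likelihood of the model

$$
f(v\mid X=x)\propto \exp\big(-\ell(v,G(x))/\lambda\big). \tag{1.1}
$$

This gives entropic GANs an encoder and a way to score new samples.

However, $W(\mu,\cdot)$ is generally not minimized at $\mu$. Training therefore often uses the *Sinkhorn loss* (Genevay et al., 2018),

$$
\bar W(\mu,\nu)=2W(\mu,\nu)-W(\mu,\mu)-W(\nu,\nu),
$$

which is twice the usual Sinkhorn divergence. Balaji et al. (2019, Appendix C) stress the practical importance of this case and argue that their framework extends to it. Their comparison of the two objectives has a slack equal to $\lambda$ times the entropies of the two empirical distributions, and this diverges with the number of generated samples. The objectives are in fact not equivalent: their minimizers differ already for Gaussian data (Reshetova et al., 2021).

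This leaves open whether a small Sinkhorn loss guarantees accurate likelihoods. The usual variational argument does not apply, because two optimization problems enter $\bar W$ with a minus sign. Even the inequality $\bar W\ge0$ is a theorem (Feydy et al., 2019).

We answer the question with an identity, stated here informally. Let $\tilde\mu$ and $\tilde\nu$ be the data and generated distributions after adding the noise of (1.1). The optimal discriminators define two encoder–decoder pairs for which

$$
\underbrace{\bar W(\mu,\nu)/\lambda}_{\text{Sinkhorn loss}}
=\underbrace{\mathrm{KL}(\tilde\mu\|\tilde\nu)+\text{approximation gap}}_{\text{VAE: the generator explains the data}}
+\underbrace{\mathrm{KL}(\tilde\nu\|\tilde\mu)+\text{approximation gap}}_{\text{VAE: the data explain the generator}} .
$$

All four terms are nonnegative. The Sinkhorn loss thus controls the likelihood of the data, the plausibility of the generated samples, and the tightness of both variational bounds.

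Our **contributions** are as follows.

- We prove the identity for all shift-invariant losses of negative type (Theorem 3). It yields a likelihood bound for Sinkhorn GANs (Theorem 1), with no regularity assumption on the generator.
- For the quadratic loss, we show that the Sinkhorn loss dominates the squared Gaussian-smoothed Wasserstein distance, with constant one (Theorem 2).
- We derive guarantees for mini-batch losses and for the likelihoods of test samples (Corollaries 1 and 2).
- We establish the optimality of the loss class, the constants and the noise level (Theorems 4 and 5), and show that the KL bound cannot be reversed (Theorem 6).

### 1.1. Related Work

Likelihood interpretations of the *biased* cost $W$ appear in Balaji et al. (2019), Rigollet and Weed (2018) and Mena et al. (2020). The first inequality of Theorem 1 is their argument. Our contribution is the passage to $\bar W$. Symmetrized VAE objectives were proposed by Chen et al. (2018), independently of entropic transport.

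The closest earlier result is that of Feydy et al. (2019). On compact spaces, they bound $\bar W$ below by a squared kernel distance between two *reweighted* measures, where the weights are the self-transport potentials. This proves positivity and metrization of weak convergence. Our bounds involve no reweighting and hold on all of $\mathbb R^d$. Lavenant et al. (2024) compute the Hessian of $\bar W$. They also show that $\bar W$ is not jointly convex and that $\sqrt{\bar W}$ is not a metric.

Comparisons with the unregularized distance are known on bounded domains, with an additive error of order $d\lambda\log(1/\lambda)$ (Genevay et al., 2019), and with a smaller error for regular densities (Chizat et al., 2020). They give no lower bound on $\bar W$ once the distance falls below that error. Gaussian smoothing was developed as an alternative to entropic regularization (Goldfeld and Greenewald, 2020). To our knowledge, Theorem 2 is the first sharp comparison of the two.

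Our proof borrows the trigonometric factorization behind Ginibre's (1970) correlation inequalities. We combine it with a Gaussian (Hubbard–Stratonovich) linearization and a resampling step.

## 2. A Variational Bound for Sinkhorn GANs

Let $\ell(y,\hat y)=h(y-\hat y)$. Throughout, $h:\mathbb R^d\to[0,\infty)$ is continuous and even, $h(0)=0$, and $e^{-h/\lambda}$ is integrable for every $\lambda>0$. The loss has **negative type** if

$$
\sum_{i,j}c_ic_j\,h(y_i-y_j)\le0\qquad\text{whenever }\sum_ic_i=0 .
$$

Examples are $\|z\|_2^p$ for $0<p\le2$ and $\|z\|_p$ for $1\le p\le2$. They include the losses of both the Wasserstein GAN and the quadratic GAN.

All distributions $\mu,\nu$ below satisfy $\int h\,d\mu<\infty$ and $\int h\,d\nu<\infty$. They may be empirical, singular or continuous. Write

$$
W(\mu,\nu)=\min_{\pi}\ \int h(y-\hat y)\,d\pi+\lambda\,\mathrm{KL}(\pi\|\mu\otimes\nu), \tag{2.1}
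$$

where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

Set $k=e^{-h/\lambda}$ and $C=1/\int k$, and let the noise $Z$ have density $Ck$. For $Y\sim\mu$ independent of $Z$, denote the law of $Y+Z$ by $\tilde\mu$ and its density by $f_\mu=Ck*\mu$. Then $f_\nu$ is the marginal density of the model (1.1). Finally, let

$$
J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p),\qquad 
\mathcal E(\mu,\nu)=W(\tilde\mu,\nu)-W(\tilde\mu,\mu).
$$

The quantity $\mathcal E$ is the excess objective of an entropic GAN trained on the noisy data.

**Theorem 1.** *If the loss has negative type, then for all $\lambda>0$ and all $\mu,\nu$,*

$$
\lambda\,J(\tilde\mu,\tilde\nu)\ \le\ \mathcal E(\mu,\nu)+\mathcal E(\nu,\mu)\ \le\ \bar W(\mu,\nu). \tag{2.2}
$$

*In particular, for $V\sim\tilde\mu$,*

$$
\underbrace{\mathbb E\log f_\nu(V)}_{\text{average log-likelihood}}\ \ge\ -\frac1\lambda\bar W(\mu,\nu)+\mathrm{KL}(\tilde\nu\|\tilde\mu)+\underbrace{\mathbb E\log f_\mu(V)}_{\text{best possible value}} .
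$$

The last term does not depend on the generator. A Sinkhorn GAN therefore maximizes a lower bound on the likelihood of the noisy data, and the bound is attained when $\nu=\mu$. The proof is in Appendix B.

For the quadratic loss the noise is Gaussian, and we can say more. Let $N_t=\mathcal N(0,tI_d)$, and let $\mathsf W_2$ be the second-order Wasserstein distance.

**Theorem 2.** *Let $h(z)=\|z\|_2^2/2$. For every $t\ge\lambda$,*

$$
\mathsf W_2^2(\mu*N_t,\nu*N_t)\le\bar W(\mu,\nu),\qquad 
t\,J(\mu*N_t,\nu*N_t)\le\bar W(\mu,\nu). \tag{2.3}
$$

*Moreover,*

$$
\mathsf W_2(\mu,\nu)-2\sqrt{d\lambda}\ \le\ \sqrt{\bar W(\mu,\nu)}\ \le\ \mathsf W_2(\mu,\nu)+\sqrt{d\lambda}. \tag{2.4}
$$

Letting $\lambda\to0$ in (2.3) recovers the symmetrized form of the classical inequality $\mathrm{KL}(\mu*N_t\|\nu*N_t)\le \mathsf W_2^2(\mu,\nu)/2t$ (Bobkov et al., 2001). The error in (2.4) does not depend on the distributions. In particular, $\sqrt{\bar W}$ satisfies the triangle inequality up to an additive $5\sqrt{d\lambda}$.

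In practice $\bar W$ is evaluated on mini-batches. Our lower bounds are jointly convex, although $\bar W$ is not, so they survive this step.

**Corollary 1.** *Let the loss have negative type. Let $\mu_m$ and $\nu_{m'}$ be the empirical distributions of $m\ge1$ samples from $\mu$ and $m'\ge1$ samples from $\nu$. Then*

$$
\lambda\,J(\tilde\mu,\tilde\nu)\le\mathbb E\,\bar W(\mu_m,\nu_{m'}).
$$

Thus the expected mini-batch loss on held-out data bounds the population KL divergence in both directions. Estimating it requires only samples.

## 3. From the Dual Formulation to Two VAEs

In this section the loss has negative type. We first recall the form of the optimal coupling (Rüschendorf and Thomsen, 1993; Nutz, 2022, Section 4). It requires $\ell\in L^1(\mu\otimes\nu)$, which follows from (A.2) below.

**Lemma 1.** *Problem (2.1) has a unique minimizer $\pi$. There are positive functions $a,b$, with $\log a\in L^1(\mu)$ and $\log b\in L^1(\nu)$, such that*

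$$
\pi(dy,d\hat y)=a(y)b(\hat y)k(y-\hat y)\,\mu(dy)\nu(d\hat y),\qquad 
\frac{W(\mu,\nu)}\lambda=\int\log a\,d\mu+\int\log b\,d\nu .
$$

In terms of the optimal discriminators of Balaji et al. (2019), $a=e^{D_1^*/\lambda}$ and $b=e^{-D_2^*/\lambda}$.

The optimal self-couplings $\pi_\mu$ and $\pi_\nu$ are symmetric by uniqueness. Replacing their two factors by the geometric mean, we write their densities as $a_0(y)a_0(y')k(y-y')$ and $b_0(y)b_0(y')k(y-y')$. Therefore

$$
\frac{\bar W(\mu,\nu)}\lambda=2\int\log\frac a{a_0}\,d\mu+2\int\log\frac b{b_0}\,d\nu. \tag{3.1}
$$

The next lemma is the key step. Let $\gamma$ be the law of an i.i.d. standard normal sequence $\xi$. Write $\omega=(s,\xi)\in\mathbb R^d\times\mathbb R^{\mathbb N}$ and $d\omega=C\,ds\,\gamma(d\xi)$.

**Lemma 2.** *There is a measurable function $\kappa(\omega,y)\in(0,\infty)$ such that, for all $s,y,y'\in\mathbb R^d$,*

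$$
\int\kappa\big((s,\xi),y\big)\,\kappa\big((s,\xi),y'\big)\,\gamma(d\xi)=k(y-y')\,k(s-y-y').
$$

*Consequently,*

$$
R(d\omega\mid y,y')=\frac{\kappa(\omega,y)\kappa(\omega,y')}{k(y-y')}\,d\omega
$$

*is a probability kernel. Under it, $s-y-y'$ has the law of $Z$ for every pair $y,y'$.*

For the quadratic loss, $\xi$ plays no role and $\kappa(\omega,y)=\exp(-\|y-s/2\|^2/\lambda)$. The point $s/2$ is then the midpoint of a Brownian bridge from $y$ to $y'$.

We now define two laws for a triple $(\hat Y,\hat Y',\Omega)$, where $\Omega=(S,\xi)$.

- **Decoder $\mathbb P$.** Draw $(\hat Y,\hat Y')\sim\pi_\nu$, and then $\Omega\sim R(\cdot\mid\hat Y,\hat Y')$.
- **Encoder $\mathbb Q$.** Draw $(Y,\hat Y)\sim\pi$, and then $\Omega\sim R(\cdot\mid Y,\hat Y)$. Draw a fresh $\hat Y'$ from the conditional law of $\hat Y$ given $\Omega$.

In both cases the *observed variable* is $V=S-\hat Y$, and the *latent variable* is $U=(\hat Y,\hat Y',\xi)$. The pair $(U,V)$ determines the triple. For the quadratic loss, $V$ is the reflection of $\hat Y$ through the midpoint of the bridge.

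Let $\mathbb P^\circ$ and $\mathbb Q^\circ$ be the same laws with $\mu$ and $\nu$ exchanged.

**Theorem 3.** *Under $\mathbb P$, we have $\hat Y'\sim\nu$, and $V-\hat Y'$ is a copy of $Z$ independent of $\hat Y'$. Under $\mathbb Q$, we have $\hat Y'\sim\nu$ and $V\sim\tilde\mu$. Moreover,*

$$
\frac{\bar W(\mu,\nu)}{\lambda}=\mathrm{KL}(\mathbb Q\|\mathbb P)+\mathrm{KL}(\mathbb Q^\circ\|\mathbb P^\circ). \tag{3.2}
$$

The proof is in Appendix A. The decoder $\mathbb P$ depends only on the generator, and it is the model (1.1) with auxiliary latent variables. By the chain rule,

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E\log f_\mu(V)-\mathbb E\Big[\underbrace{\log f_\nu(V)-\mathrm{KL}(\mathbb Q_{U|V}\|\mathbb P_{U|V})}_{\text{evidence lower bound}}\Big],\qquad V\sim\tilde\mu .
$$

This gives the identity announced in the introduction.

Conditioning $\mathbb Q$ on $V=v$ gives an explicit encoder for the generator's input $X\sim P_X$.

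> **Algorithm 1: Encoding a sample $v$**
>
> 1. Draw $y$ from the law proportional to $k(v-y)\,\mu(dy)$.
> 2. Draw $\hat y$ from the law proportional to $k(y-\hat y)\,b(\hat y)\,\nu(d\hat y)$.
> 3. Set $s=v+\hat y$. Draw $\xi$ from the law proportional to $\kappa(\omega,y)\kappa(\omega,\hat y)\,\gamma(d\xi)$.
> 4. Return $x$ drawn from the law proportional to $\kappa(\omega,G(x))\,b(G(x))\,P_X(dx)$.

The algorithm is well defined for almost every $v$. Let $q_v$ be the law of its output. Following Balaji et al. (2019), define the *surrogate log-likelihood*

$$
L(v)=\log C-\frac1\lambda\,\mathbb E_{q_v}\ell(v,G(X))-\mathrm{KL}(q_v\|P_X).
$$

**Corollary 2.** *Let $\varepsilon=\bar W(\mu,\nu)/\lambda$.*

*(a) We have $L\le\log f_\nu$ almost everywhere. For $V\sim\tilde\mu$,*

$$
\mathbb E\big[\log f_\nu(V)-L(V)\big]\le\varepsilon,\qquad 
\mathbb E\big|L(V)-\log f_\mu(V)\big|\le\varepsilon+\sqrt{2\varepsilon}.
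$$

*(b) Let $\mu$ be the empirical distribution of $m$ i.i.d. samples from $\mu_*$, and let $G$ depend on these samples in any measurable way. For an independent test sample $V\sim\tilde\mu_*$ and every $t>0$,*

$$
\Pr\big(|L(V)-\log f_{\mu_*}(V)|>t\big)\le\frac{2\,\mathbb E\varepsilon+2\chi/m}{(1-e^{-t/2})^2},
\qquad 
\chi=\iint\frac{C^2k(v-y)^2}{f_{\mu_*}(v)}\,dv\,\mu_*(dy)-1 .
$$

The constant $\chi$ is the $\chi^2$-information studied by Goldfeld et al. (2020). It can be large, but it does not involve the generator class. If the support of $\mu_*$ has diameter $D$, then $\chi\le e^{D/\lambda}$ for the Euclidean loss and $\chi\le e^{D^2/\lambda}$ for the quadratic loss.

The corollary concerns the accuracy of $L$. We make no claim about the cost of evaluating its integrals.

## 4. Tightness of the Bounds

The proofs for this section are in Appendix D.

### 4.1. The Class of Losses

**Theorem 4.** *The inequality $\lambda J(\tilde\mu,\tilde\nu)\le\bar W(\mu,\nu)$ holds for all $\lambda>0$ and all $\mu,\nu$ if and only if the loss has negative type.*

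The proof of necessity uses only $\bar W\ge0$. Hence a shift-invariant Sinkhorn loss that is nonnegative for every $\lambda$ automatically bounds the likelihood.

### 4.2. The Constants and the Noise Level

From now on the loss is quadratic. Write $J_t=J(\mu*N_t,\nu*N_t)$.

If $\nu$ is the translate of $\mu$ by a vector $\theta$, then $\bar W=\|\theta\|^2$. The first inequality in (2.3) is then an equality. If $\mu$ is a point mass, so is the second. At $t=\lambda$, the KL bound is also asymptotically exact for *every* pair of distributions with bounded support.

**Theorem 5.** *Let $\mu\ne\nu$ have bounded support. Let $j$ be the smallest integer for which $\Delta=\int y^{\otimes j}\,d(\nu-\mu)$ is nonzero. As $\lambda\to\infty$,*

$$
\frac{\bar W(\mu,\nu)}\lambda\ \sim\ J_\lambda\ \sim\ \frac{\|\Delta\|_F^2}{j!\,\lambda^j}.
$$

*Furthermore, for any fixed $0<t<\lambda$, the ratio $J_t/\bar W$ is unbounded over pairs of distributions with bounded support.*

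The variance $\lambda$ of the model (1.1) is therefore the exact threshold. At or above it, (2.3) holds with the optimal constant. Below it, no constant suffices.

The noise must also be added to the data. Take $\mu=p\delta_0+(1-p)\delta_1$ with $0<p<1/2$, and let $\nu$ be its translate by $\theta$. With $\eta=e^{-1/(2\lambda)}$, the derivative of $\int\log f_\nu\,d\mu$ at $\theta=0$ is

$$
-\frac{p(1-p)\eta}\lambda\Big(\frac1{p+(1-p)\eta}-\frac1{1-p+p\eta}\Big)\neq0 .
$$

Since $\bar W=\theta^2$, no multiple of $\bar W$ bounds $\int\log(f_\mu/f_\nu)\,d\mu$.

### 4.3. There Is No Reverse Inequality

**Theorem 6.** *Fix $\lambda>0$. There is a sequence of pairs of distinct distributions on $[-1,1]$ along which $J_t/\bar W^{\,p}\to0$ for every $t>0$ and every $p>0$.*

At fixed $\lambda$, the Sinkhorn loss is thus strictly stronger than the smoothed likelihood. It detects some differences that are super-polynomially smaller in KL divergence at every Gaussian noise level.

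## 5. Conclusion

The Sinkhorn loss is the sum of two variational objectives for the noise model that underlies entropic GANs. Debiasing therefore preserves the link to VAEs: it perturbs the data by the model's noise and adds a VAE in the reverse direction. The same identity bounds the Gaussian-smoothed Wasserstein distance.

One question remains. Theorem 1 bounds each of the two KL divergences by $\bar W/\lambda$, and it is sharp for their sum. We do not know whether each is separately at most $\bar W/(2\lambda)$.

## References

- Bakry, D., Gentil, I., and Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- Balaji, Y., Hassani, H., Chellappa, R., and Feizi, S. Entropic GANs meet VAEs: A statistical approach to compute sample likelihoods in GANs. *ICML*, 2019. arXiv:1810.04147.
- Berg, C. and Forst, G. *Potential Theory on Locally Compact Abelian Groups.* Springer, 1975.
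- Bobkov, S., Gentil, I., and Ledoux, M. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 2001.
- Chen, H.-B. and Niles-Weed, J. Asymptotics of smoothed Wasserstein distances. *Potential Analysis*, 2022.
- Chen, L., et al. Symmetric variational autoencoder and connections to adversarial learning. *AISTATS*, 2018.
- Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X., and Peyré, G. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.
- Eckstein, S. and Nutz, M. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.*, 2022.
- Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A., and Peyré, G. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
- Genevay, A., Peyré, G., and Cuturi, M. Learning generative models with Sinkhorn divergences. *AISTATS*, 2018.
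- Genevay, A., Chizat, L., Bach, F., Cuturi, M., and Peyré, G. Sample complexity of Sinkhorn divergences. *AISTATS*, 2019.
- Ginibre, J. General formulation of Griffiths' inequalities. *Comm. Math. Phys.*, 1970.
- Goldfeld, Z. and Greenewald, K. Gaussian-smoothed optimal transport: Metric structure and statistical efficiency. *AISTATS*, 2020.
- Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.
- Lavenant, H., Luckhardt, J., Mordant, G., Schmitzer, B., and Tamanini, L. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987, 2024.
- Mena, G., Nejatbakhsh, A., Varol, E., and Niles-Weed, J. Sinkhorn EM: An expectation-maximization algorithm based on entropic optimal transport. arXiv:2006.16548, 2020.
- Nutz, M. *Introduction to Entropic Optimal Transport.* Lecture notes, Columbia University, 2022.
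- Reshetova, D., Bai, Y., Wu, X., and Özgür, A. Understanding entropic regularization in GANs. arXiv:2111.01387, 2021.
- Rigollet, P. and Weed, J. Entropic optimal transport is maximum-likelihood deconvolution. *C. R. Math.*, 2018.
- Rüschendorf, L. and Thomsen, W. Note on the Schrödinger equation and I-projections. *Statist. Probab. Lett.*, 1993.
- Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- Wu, Y. and Yang, P. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

# Appendix

## A. Proof of the Identity

### A.1. Proof of Lemma 2

By the Lévy–Khintchine formula (Berg and Forst, 1975, §18), a continuous even function of negative type that vanishes at zero has the form

$$
\frac{h(z)}\lambda=z^\top\Sigma z+\int\big(1-\cos\langle\theta,z\rangle\big)\,\Lambda(d\theta).
$$

Here $\Sigma\succeq0$, and $\Lambda$ is a nonnegative measure on $\mathbb R^d\setminus\{0\}$ with $\int\min(1,\|\theta\|^2)\,d\Lambda<\infty$. Define

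$$
\Phi(u)=\sqrt2\,\big(1-\cos\langle\cdot,u\rangle\big).
$$

This function belongs to $L^2(\Lambda)$, because $(1-\cos)^2\le2(1-\cos)$.

The product formula for cosines gives

$$
2-\cos(\alpha-\beta)-\cos(\alpha+\beta)=2(1-\cos\alpha)+2(1-\cos\beta)-2(1-\cos\alpha)(1-\cos\beta).
$$

Integrate against $\Lambda$ and apply the parallelogram law to the quadratic part. For all $u,w\in\mathbb R^d$,

$$
h(u-w)+h(u+w)=2h(u)+2h(w)-\lambda\langle\Phi(u),\Phi(w)\rangle. \tag{A.1}
$$

Since $\Phi$ and $h$ are nonnegative, this also shows that

$$
h(u\pm w)\le2h(u)+2h(w). \tag{A.2}
$$

Let $(e_n)$ be an orthonormal basis of the separable space $L^2(\Lambda)$. Set $\Xi(\xi,u)=\sum_n\xi_n\langle\Phi(u),e_n\rangle$ where the series converges, and $\Xi=0$ elsewhere. The function $\Xi$ is jointly measurable. Under $\gamma$, it is a centered Gaussian field with covariance $\langle\Phi(u),\Phi(w)\rangle$. Put

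$$
\rho(\xi,u)=\exp\Big(\Xi(\xi,u)-\tfrac12\|\Phi(u)\|^2-2h(u)/\lambda\Big).
$$

The Gaussian moment generating function and (A.1) give

$$
\int\rho(\xi,u)\rho(\xi,w)\,\gamma(d\xi)=e^{\langle\Phi(u),\Phi(w)\rangle-2h(u)/\lambda-2h(w)/\lambda}=k(u-w)\,k(u+w).
$$

Take $\kappa((s,\xi),y)=\rho(\xi,y-s/2)$. Since $k$ is even, this is the stated factorization. The $s$-marginal of $R(\cdot\mid y,y')$ then has density $Ck(s-y-y')$, which proves the last claim. ∎

### A.2. Proof of Theorem 3

**The marginals.** Under $\mathbb P$, Lemma 2 shows that $V-\hat Y'=S-\hat Y-\hat Y'$ has the law of $Z$ conditionally on $(\hat Y,\hat Y')$.

In the construction of $\mathbb Q$, the same lemma shows that $V-Y=S-Y-\hat Y$ has the law of $Z$ conditionally on $(Y,\hat Y)$. Hence $V\sim\tilde\mu$. The variable $\hat Y'$ has the same law as $\hat Y$, namely $\nu$.

**The densities.** Define

$$
A(\omega)=\int\kappa(\omega,y)a(y)\,\mu(dy),\qquad B(\omega)=\int\kappa(\omega,\hat y)b(\hat y)\,\nu(d\hat y).
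$$

In the construction of $\mathbb Q$, the factor $k(y-\hat y)$ in $\pi$ cancels the denominator of $R$. The triple $(Y,\hat Y,\Omega)$ therefore has law

$$
\kappa(\omega,y)a(y)\cdot\kappa(\omega,\hat y)b(\hat y)\ \mu(dy)\,\nu(d\hat y)\,d\omega .
$$

It follows that $\Omega$ has density $AB$, and that $Y$ and $\hat Y$ are independent given $\Omega$. Since $A,B>0$ and $\int AB\,d\omega=1$, both functions are finite almost everywhere.

With respect to $\nu(d\hat y)\,\nu(d\hat y')\,d\omega$, the densities of $\mathbb Q$ and $\mathbb P$ are

$$
\frac{A(\omega)}{B(\omega)}\,\kappa(\omega,\hat y)\kappa(\omega,\hat y')\,b(\hat y)b(\hat y')
\qquad\text{and}\qquad
\kappa(\omega,\hat y)\kappa(\omega,\hat y')\,b_0(\hat y)b_0(\hat y').
$$

Set $T=\log(A/B)$. Dividing these densities, and doing the same with $\mu$ and $\nu$ exchanged, gives

$$
\begin{aligned}
\log\frac{d\mathbb Q}{d\mathbb P}&=\phantom{-}T(\omega)+\log\frac b{b_0}(\hat y)+\log\frac b{b_0}(\hat y'),\\
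\log\frac{d\mathbb Q^\circ}{d\mathbb P^\circ}&=-T(\omega)+\log\frac a{a_0}(y)+\log\frac a{a_0}(y').
\end{aligned}\tag{A.3}
$$

**The cancellation.** The variable $\Omega$ has the same density $AB$ under $\mathbb Q$ and $\mathbb Q^\circ$. The terms of (A.3) other than $T$ are integrable by Lemma 1. The negative part of a log-likelihood ratio is always integrable under the law in its numerator. The first line of (A.3) therefore shows that the negative part of $T(\Omega)$ is integrable, and the second line shows the same for its positive part.

We may now integrate the two lines under $\mathbb Q$ and $\mathbb Q^\circ$ respectively, and add them. The terms $\pm\mathbb E\,T(\Omega)$ cancel, and what remains is the right side of (3.1). ∎

## B. Proof of Theorem 1 and the Corollaries

### B.1. Proof of Theorem 1

Integrability of $e^{-h/(2\lambda)}$ gives $\mathbb Eh(Z)<\infty$. By (A.2), $h$ is then integrable under $\tilde\mu$. Jensen's inequality gives

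$$
\log C-\frac1\lambda\int h(v-y)\,\mu(dy)\le\log f_\mu(v)\le\log C .
$$

Hence $\log f_\mu$, and likewise $\log f_\nu$, is integrable under $\tilde\mu$.

Let $M(dv,d\hat y)=Ck(v-\hat y)\,dv\,\nu(d\hat y)$. For any coupling $\pi'$ of $\tilde\mu$ and $\nu$,

$$
\mathrm{KL}(\pi'\|M)=\frac1\lambda\int h(v-\hat y)\,d\pi'+\mathrm{KL}(\pi'\|\tilde\mu\otimes\nu)+\int\log\frac{f_\mu}C\,d\tilde\mu .
$$

The minimum over $\pi'$ is thus $W(\tilde\mu,\nu)/\lambda$ plus a constant independent of $\nu$. This minimum vanishes when $\nu=\mu$, because $M$ is then itself a coupling. Therefore

$$
\mathcal E(\mu,\nu)=\lambda\min_{\pi'}\mathrm{KL}(\pi'\|M).
$$

Passing to the $v$-marginal gives $\mathcal E(\mu,\nu)\ge\lambda\,\mathrm{KL}(\tilde\mu\|\tilde\nu)$.

By Theorem 3, the law of $(V,\hat Y')$ under $\mathbb Q$ is an admissible $\pi'$, and its law under $\mathbb P$ is $M$. Data processing gives $\mathcal E(\mu,\nu)\le\lambda\,\mathrm{KL}(\mathbb Q\|\mathbb P)$.

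Add the same two inequalities with $\mu$ and $\nu$ exchanged, and apply (3.2). This proves (2.2). The likelihood bound is a rearrangement of it. ∎

### B.2. Proof of Corollary 1

We have $\mathbb Ef_{\mu_m}=f_\mu$ and $\mathbb Ef_{\nu_{m'}}=f_\nu$ pointwise. The function $(u,w)\mapsto(u-w)\log(u/w)$ is convex and nonnegative. Jensen's inequality and Tonelli's theorem give $J(\tilde\mu,\tilde\nu)\le\mathbb EJ(\tilde\mu_m,\tilde\nu_{m'})$. Now apply Theorem 1 to each pair of batches. ∎

### B.3. Proof of Corollary 2

**(a)** Draw $V\sim\tilde\mu$ and $X\sim q_V$. Steps 1–3 of Algorithm 1 sample the conditional law of $(Y,\hat Y,\Omega)$ given $V$ in the construction of $\mathbb Q$. In step 4, $G(X)$ has the conditional law of $\hat Y'$.

The density in step 4 depends on $x$ only through $G(x)$. The divergence of the law of $(V,X)$ from the model (1.1) therefore equals the divergence of the law of $(V,G(X))$ from $M$. By Theorem 3, it is at most $\varepsilon$.

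Let $p_v$ be the model's posterior law of $X$. Bayes' rule gives $L(v)=\log f_\nu(v)-\mathrm{KL}(q_v\|p_v)$, so $L\le\log f_\nu$. The chain rule then gives

$$
\mathrm{KL}(\tilde\mu\|\tilde\nu)+\mathbb E\big[\log f_\nu(V)-L(V)\big]\le\varepsilon. \tag{B.1}
$$

This proves the first bound. For the second, $\log u\le u-1$ and Pinsker's inequality yield

$$
\mathbb E\Big|\log\frac{f_\mu}{f_\nu}(V)\Big|\le\mathrm{KL}(\tilde\mu\|\tilde\nu)+2\int(f_\nu-f_\mu)_+\le\mathrm{KL}(\tilde\mu\|\tilde\nu)+\sqrt{2\varepsilon}.
$$

Combine this with (B.1) and the triangle inequality.

**(b)** We have $\int e^L\le1$. For each training set, (B.1) and Jensen's inequality give

$$
\int\big(e^{L/2}-\sqrt{f_\mu}\big)^2\le2-2\int e^{(L-\log f_\mu)/2}\,d\tilde\mu\le2-2e^{-\varepsilon/2}\le\varepsilon .
$$

For each $v$, the value $f_\mu(v)$ is an average of $m$ i.i.d. terms with mean $f_{\mu_*}(v)$. Hence

$$
\mathbb E\int\big(\sqrt{f_\mu}-\sqrt{f_{\mu_*}}\big)^2\le\mathbb E\int\frac{(f_\mu-f_{\mu_*})^2}{f_{\mu_*}}=\frac\chi m .
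$$

Let $\zeta=L(V)-\log f_{\mu_*}(V)$ for the test sample $V$. The two displays give $\mathbb E(e^{\zeta/2}-1)^2\le2\,\mathbb E\varepsilon+2\chi/m$. If $|\zeta|>t$, then $|e^{\zeta/2}-1|\ge1-e^{-t/2}$. Markov's inequality finishes the proof. ∎

For the stated bounds on $\chi$, Jensen's inequality gives $\chi+1\le\mathbb E\int Ck(v-Y)^2/k(v-Y')\,dv$, with $Y,Y'$ independent draws from $\mu_*$. The integral is at most $e^{\|Y-Y'\|/\lambda}$ for the Euclidean loss, and equals $e^{\|Y-Y'\|^2/\lambda}$ for the quadratic loss.

## C. Proof of Theorem 2

We use two standard facts. For every distribution $\eta$ and every $t\ge\lambda$,

$$
\mathsf W_2^2(\eta,N_\lambda)\le2\lambda\,\mathrm{KL}(\eta\|N_\lambda),\qquad 
\mathrm{KL}(\eta*N_{t-\lambda}\|N_t)\le\frac\lambda t\,\mathrm{KL}(\eta\|N_\lambda). \tag{C.1}
$$

The first is Talagrand's (1996) inequality. The second is the decay of entropy along the Ornstein–Uhlenbeck semigroup, after rescaling (Bakry et al., 2014, Chapter 5).

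**Proof of (2.3).** Let $\eta_y$ be the law under $\mathbb Q$ of $V-\hat Y'$ given $\hat Y'=y$. Theorem 3 and data processing give

$$
\mu*N_\lambda=\int\delta_y*\eta_y\ \nu(dy),\qquad\int\mathrm{KL}(\eta_y\|N_\lambda)\,\nu(dy)\le\mathrm{KL}(\mathbb Q\|\mathbb P).
$$

Both $\mathsf W_2^2$ and KL are jointly convex and translation invariant. Thus (C.1) implies

$$
\mathsf W_2^2(\mu*N_\lambda,\nu*N_\lambda)\le2\lambda\,\mathrm{KL}(\mathbb Q\|\mathbb P),\qquad 
t\,\mathrm{KL}(\mu*N_t\|\nu*N_t)\le\lambda\,\mathrm{KL}(\mathbb Q\|\mathbb P).
$$

Add the inequalities with $\mu$ and $\nu$ exchanged, and use (3.2). Further convolution does not increase $\mathsf W_2$, so (2.3) follows.

**Proof of (2.4).** The lower bound follows from (2.3), the triangle inequality, and $\mathsf W_2(\mu,\mu*N_\lambda)\le\sqrt{d\lambda}$.

For the upper bound, note that $(d\lambda-\|z\|^2)k(z)$ is $-\lambda^2$ times the Laplacian of $k$. Its Fourier transform is nonnegative, so it defines a positive semidefinite kernel. Integrate this kernel against $\min(a_0,n)\mu$ in both variables, and let $n\to\infty$. Monotone convergence, applied to its two terms separately, gives

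$$
\int\|y-y'\|^2\,d\pi_\mu\le d\lambda .
$$

We now use the gluing argument of Eckstein and Nutz (2022). Draw $(Y,Y')\sim\pi_\mu$, and draw $\hat Y$ given $Y'$ from a $\mathsf W_2$-optimal coupling of $\mu$ and $\nu$. Data processing gives $I(Y;\hat Y)\le I(Y;Y')$. Expand $\|Y-\hat Y\|^2$ and apply Cauchy–Schwarz. With $w=\mathsf W_2(\mu,\nu)$, this gives

$$
W(\mu,\nu)\le W(\mu,\mu)+\tfrac12w^2+w\sqrt{d\lambda}.
$$

Adding the symmetric inequality gives $\bar W\le w^2+2w\sqrt{d\lambda}\le(w+\sqrt{d\lambda})^2$. ∎

## D. Proofs of the Tightness Results

### D.1. Proof of Theorem 4

Sufficiency is Theorem 1. For necessity, let $\mu$ and $\nu$ have finite support. The product coupling is admissible in (2.1), so the optimal coupling has $\mathrm{KL}(\pi\|\mu\otimes\nu)=O(1/\lambda)$. By Pinsker's inequality, $W(\mu,\nu)\to\iint h(y-\hat y)\,d\mu\,d\nu$ as $\lambda\to\infty$. The same holds for the two self-transport terms.

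Since $\bar W\ge0$ for every $\lambda$, the limit gives $\iint h(y-y')\,d(\mu-\nu)\,d(\mu-\nu)\le0$. Every finitely supported signed measure of total mass zero is a multiple of such a difference $\mu-\nu$. Hence $h$ has negative type. ∎

In the remaining proofs the loss is quadratic and the supports are bounded. For finite signed measures, write $\langle\alpha,\beta\rangle_k=\iint k(x-y)\,\alpha(dx)\beta(dy)$. This form is positive semidefinite, and $\|a_0\mu\|_k=\|b_0\nu\|_k=1$. Let

$$
u_\mu=k*(a_0\mu),\qquad u_\nu=k*(b_0\nu).
$$

The marginal constraints say that $a_0=1/u_\mu$ holds $\mu$-almost everywhere and $b_0=1/u_\nu$ holds $\nu$-almost everywhere. We use these formulas to define $a_0$ and $b_0$ on all of $\mathbb R^d$.

### D.2. Proof of Theorem 5

Let $\sigma=\nu-\mu$. This measure annihilates every polynomial of degree less than $j$.

**The KL divergence.** This expansion is known (Chen and Niles-Weed, 2022), and we recall the argument. Put $F_\mu(z)=\int\exp(\langle z,y\rangle/\sqrt t-\|y\|^2/2t)\,\mu(dy)$. After rescaling,

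$$
J_t=\int(F_\nu-F_\mu)(\log F_\nu-\log F_\mu)\,dN_1 .
$$

As $t\to\infty$, both $F_\mu$ and $F_\nu$ tend to one. By Taylor's formula, $t^{j/2}(F_\nu-F_\mu)\to\langle\Delta,\mathrm{He}_j\rangle/j!$, where $\mathrm{He}_j$ is the Hermite tensor. For $t\ge1$, the functions $t^{j/2}|F_\nu-F_\mu|$, $1/F_\mu$ and $1/F_\nu$ are at most $e^{O(1+\|z\|)}$. Dominated convergence gives

$$
t^jJ_t\to\|\Delta\|_F^2/j! . \tag{D.1}
$$

By Theorem 1, it remains to bound $\bar W/\lambda$ from above.

**A kernel expansion.** Put $\epsilon=1/\lambda$ and $H(x,y)=a_0(x)a_0(y)k(x-y)$. Then $\int H(x,y)\,\mu(dx)=1$ for every $y$. We can also write

$$
H(x,y)=e^{\epsilon\langle x,y\rangle}g(\epsilon x)g(\epsilon y),\qquad 
\frac1{g(z)}=\int e^{\langle z,y\rangle}\,\tau(dy),\qquad 
\tau(dy)=e^{-\epsilon\|y\|^2/2}a_0(y)\,\mu(dy). \tag{D.2}
$$

Since $\iint e^{\epsilon\langle x,y\rangle}\,d\tau\,d\tau=1$, the mass of $\tau$ is $1+O(\epsilon)$. Hence $g(0)\to1$, and the derivatives of $g$ up to order $j$ are bounded on the unit ball, uniformly for small $\epsilon$. In particular, $H\to1$ uniformly on the supports.

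Let $r(x)=\int H(x,y)\,\sigma(dy)$, so that $\int r\,d\mu=0$. Taylor expansion in the variable $\epsilon y$ gives $r=O(\epsilon^j)$ uniformly on the supports. Expanding the exponential in (D.2) gives

$$
\iint H\,d\sigma\,d\sigma=\sum_{n\ge0}\frac{\epsilon^n}{n!}\Big\|\int y^{\otimes n}g(\epsilon y)\,\sigma(dy)\Big\|_F^2=(1+o(1))\,\frac{\epsilon^j\|\Delta\|_F^2}{j!}. \tag{D.3}
$$

Indeed, for $n<j$ the inner integral is $O(\epsilon^{j-n})$, so the term is $O(\epsilon^{j+1})$. The terms with $n>j$ also sum to $O(\epsilon^{j+1})$.

**A trial coupling.** For small $\epsilon$, the measure $\pi'=(H(x,y)-r(x))\,\mu(dx)\nu(dy)$ is nonnegative. Its marginals are $\mu$ and $\nu$. Its cost in (2.1), divided by $\lambda$, is

$$
\int\log a_0\,d\mu+\int\log a_0\,d\nu+\int\log(1-r/H)\,d\pi' .
$$

Using $\log(1-u)\le-u$ and $\int r\,d\mu=0$, the last term is at most $\iint(r^2/H)\,d\mu\,d\nu=O(\epsilon^{2j})$. Therefore

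$$
\frac{\bar W}\lambda\le2\int\log\frac{a_0}{b_0}\,d\nu+O(\epsilon^{2j}).
$$

By Jensen's inequality and Cauchy–Schwarz,

$$
2\int\log\frac{a_0}{b_0}\,d\nu\le2\log\langle a_0\nu,b_0\nu\rangle_k\le\log\|a_0\nu\|_k^2=\log\Big(1+\iint H\,d\sigma\,d\sigma\Big).
$$

Together with (D.3), this proves the asymptotic formula.

**Smaller noise.** Fix $0<c<1$. By (D.1) and the formula just proved, $\lambda J_{c\lambda}/\bar W\to c^{-j}$. The ratio is unchanged if both distributions are dilated by a factor and $\lambda$ is multiplied by the square of that factor. The same limit is therefore approached at any fixed $\lambda$ by shrinking the distributions. The pairs of Appendix D.3, placed on a coordinate axis, have arbitrarily large $j$. Hence the ratio is unbounded. ∎

### D.3. Proof of Theorem 6

Let $\mu$ be the arcsine law on $[-1,1]$, and let $T_n$ be the Chebyshev polynomial of degree $n\ge2$. Set $\nu=\nu_n=(1+T_n)\mu$. Both laws have mean zero, and their moments agree below order $n$.

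**The KL divergence is super-exponentially small.** We use the moment-matching argument found in Wu and Yang (2020). Let $\phi_t$ be the density of $N_t$. By Jensen's inequality, both smoothed densities are at least $e^{-1/(2t)}\phi_t$. The inequality $(u-w)\log(u/w)\le(u-w)^2/\min(u,w)$ and the Hermite expansion give

$$
J_t\le e^{1/(2t)}\int\frac{\big(\phi_t*(\nu-\mu)\big)^2}{\phi_t}
=e^{1/(2t)}\sum_{i\ge n}\frac{\big(\int y^iT_n\,d\mu\big)^2}{i!\,t^i}\le\frac{e^{3/(2t)}}{n!\,t^n}. \tag{D.4}
$$

**The Sinkhorn loss is at least exponentially large along a subsequence.** Let $\delta=\|a_0\mu-b_0\nu\|_k$. The KL divergence of $\pi$ from the probability measure proportional to $a_0(x)b_0(y)k(x-y)\,\mu(dx)\nu(dy)$ is nonnegative. This gives the bound of Feydy et al. (2019),

$$
\bar W/\lambda\ge-2\log\langle a_0\mu,b_0\nu\rangle_k\ge2-2\langle a_0\mu,b_0\nu\rangle_k=\delta^2 .
$$

Cauchy–Schwarz gives $|u_\mu-u_\nu|\le\delta$ everywhere. Since $k\le1$, the measures $a_0\mu$ and $b_0\nu$ have mass at least one. Hence $u_\mu,u_\nu\ge e^{-2/\lambda}$ on $[-1,1]$.

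Put $F=k/u_\mu$, which does not depend on $n$. We have $\int F\,d\mu=u_\mu(0)$ and $\int(k/u_\nu)\,d\nu=u_\nu(0)$. Therefore

$$
\Big|\int F\,T_n\,d\mu\Big|\le\int k\,\Big|\frac1{u_\mu}-\frac1{u_\nu}\Big|\,d\nu+|u_\nu(0)-u_\mu(0)|\le(1+e^{4/\lambda})\,\delta .
$$

With $\tau$ as in (D.2), we have $1/F(x)=\int e^{xy/\lambda}\,\tau(dy)$. The right side is an entire function of exponential type. If it had no complex zero, Hadamard's factorization theorem would make its logarithm affine. But its logarithm is strictly convex on $\mathbb R$, because $\tau$ is not a point mass. So it has a zero, and $F$ has no entire extension.

If $|\int FT_n\,d\mu|^{1/n}$ tended to zero, the Chebyshev series of $F$ would converge locally uniformly on $\mathbb C$ and give such an extension. Hence there is $c>0$ with $|\int FT_n\,d\mu|\ge c^n$ for infinitely many $n$. Along these $n$,

$$
\bar W(\mu,\nu_n)\ge\frac{\lambda\,c^{2n}}{(1+e^{4/\lambda})^2}.
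$$

Comparing with (D.4) gives $J_t/\bar W^{\,p}\to0$ for all $t,p>0$. ∎
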